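# When Undervoltage Relays Solve the AC Load-Shedding Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal load shedding under the AC power flow equations is a nonconvex problem that couples all buses of a network. An undervoltage relay, by contrast, sheds load only when the voltage at its own bus reaches the lower limit. We ask when the two give the same answer, for networks with one source and a common load power factor. On radial feeders with a uniform R/X ratio, the relay point is the unique global solution whenever the voltage limit exceeds an explicit threshold. The threshold is sharp and does not depend on the size of the feeder. With mixed R/X ratios, agreement can fail for arbitrarily narrow voltage bands, but optimal shedding is confined to buses exponentially close to the limit, and we find the exact exponent. On uniform meshed networks, agreement can be guaranteed only when the line angle equals the load angle.

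**Keywords:** AC power flow equations, load shedding, active sets, decentralized control, maximum principle

## 1 Introduction

Suppose that a disturbed network cannot meet its demand without violating a voltage limit. Kim and Wright (2016) restore feasibility by minimizing the load shed, using sequential linear programming. They stress that the solution is often *fully determined* by its active constraints, which allows their first-order method to converge quadratically.

Their Table 2 contains a second pattern, on which they do not comment. In each of two stressed networks, seven buses are at the lower voltage limit. Five of these buses shed load in the first network, and six in the second.

This suggests a question: *when does the optimal solution shed load only at buses that are at the voltage limit?* A solution of this kind has an active bound at every load, so it cannot be underdetermined. It is also a rest point of idealized undervoltage relays, which use neither communication nor a network model.

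### 1.1 Our Approach

We study the model of Kim and Wright with one source and loads of a common power factor. Let $V_0$ be the source voltage and $\underline V$ the lower limit. The *mismatch* $\psi$ of a line is its impedance angle minus the load angle. We obtain three answers.

- **Radial feeders with uniform mismatch (Theorem 6).** There is a sharp threshold $V^*(\psi)$ such that, for $\underline V/V_0>V^*(\psi)$, the relay point exists and is the unique global solution. For $|\psi|\le45^\circ$ the threshold is $1/(2\cos(\psi/2))$, the voltage at the nose of a single line. Beyond $45^\circ$ it is strictly larger and is determined by a cubic equation.
- **Radial feeders with mixed mismatches (Theorem 8).** If the voltage band has relative width $\delta$, shedding occurs only within $\exp(-(C+o(1))/\delta)$ of the limit. We determine the best constant $C$.
- **Meshed networks with uniform mismatch (Theorem 9).** For $\psi=0$, the relay point is optimal whenever $\underline V\ge V_0/2$. For $\psi\ne0$, a five-bus ring may have no relay point at all.

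The radial results rest on the *price* of a load, which is the amount of other load that one more unit of it would displace. A bus sheds only if its price is at least one. Voltage constraints raise prices near the buses where they bind, but losses raise prices along every loaded branch. Our task is to show that the first effect dominates the second.

### 1.2 Previous Work

Undervoltage load shedding is an established protection scheme (Taylor 1992). We have found no earlier theorem on when it solves the AC problem exactly.

The closest observation is that of Carvalho et al. (2015), who maximize the power delivered to vehicles on a tree, neglecting phase differences and placing no cap on demand. They argue informally that on each path the nearest occupied node takes all the power. Grilo and Nunes (2015) report simulations in which local curtailment of generation approaches a centralized optimum.

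Local control of reactive power has been studied in more depth. Zhu and Liu (2016) prove convergence to the solution of a surrogate problem, and Li et al. (2014) show that voltage measurements alone can be insufficient for voltage regulation.

For resistive grids, Jeeninga et al. (2020, Lemma 2.17) show that total demand is maximized when all voltages are half their open-circuit values. Their problem has no voltage limits or demand caps. Theorem 9(a) includes both.

We use the branch flow equations of Baran and Wu (1989) and their convex relaxation (Farivar and Low 2013; Gan et al. 2015). Exactness of this relaxation makes the radial optimum computable, but does not identify its active set. Monotone fixed-point arguments for these equations appear in Dvijotham et al. (2017), and a continuous version of the equations in Wang et al. (2012). Shifting a barrier until it first touches a solution is a standard device for elliptic equations; see, for example, Berestycki and Nirenberg (1991).

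### 1.3 Outline

Section 2 states the problem and its optimality conditions. Sections 3 and 4 treat radial feeders with uniform and mixed lines, respectively. Section 5 treats meshed networks. The multiplier calculations are in Appendix A.

## 2 Formulation, Optimality Conditions, and Notation

We first define the problem and its relay points, and then express optimality on a tree through differential equations along the lines.

### 2.1 The Load-Shedding Problem

The network is connected, and its lines are series impedances with nonnegative resistance and reactance. Bus $0$ is the slack bus, with $0<\underline V<V_0\le\overline V$. Every other bus $k$ has complex demand $d_ke^{j\varphi}$, where $d_k\ge0$ and $\varphi\in[0,\pi/2]$.

Shedding a fraction $\rho_k\in[0,1]$ leaves the load $t_k=(1-\rho_k)d_k$. The objective $\sum_k(|P_k|+|Q_k|)\rho_k$ of Kim and Wright is then a positive multiple of $\sum_k(d_k-t_k)$, so their problem becomes

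$$
\max\ \sum_k t_k\quad\text{subject to the AC equations},\quad 0\le t_k\le d_k,\quad \underline V\le V_k\le\overline V. \tag{1}
$$

The feasible set is compact and contains the no-load state. Throughout, "optimal" means globally optimal.

**Definition.** A feasible point of (1) is a *relay point* if $V_k=\underline V$ whenever $t_k<d_k$.

We multiply all powers and impedances by $e^{-j\varphi}$, so that loads are real. A line with rotated impedance $z$ then has mismatch $\psi=\arg z$, and we assume $|\psi|<\pi/2$.

Write $\langle u,w\rangle=\operatorname{Re}(\bar uw)$, and let $\mathcal K\subset\mathbb C$ be the convex cone generated by $1$ and the rotated impedances. Any two elements of $\mathcal K$ have a nonnegative inner product.

### 2.2 Prices on a Radial Feeder

A *feeder* is a network that is a tree, drawn with the slack bus at the top. Line $k$ joins bus $k$ to its parent $k^-$, and $i\succeq k$ means that $i$ is at or below $k$. Let $v_k=V_k^2$, and let $\ell_k$ be the squared current magnitude on line $k$. The AC equations are equivalent to

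$$
\begin{gathered}
S_k=\sum_{i\succeq k}t_i+\sum_{i\succ k}z_i\ell_i,\qquad
v_k=v_{k^-}-2\langle z_k,S_k\rangle-|z_k|^2\ell_k,\\
\ell_k=\Phi_k(t,\ell):=|S_k|^2/v_k
\end{gathered}
\tag{2}
$$

(Baran and Wu 1989; Farivar and Low 2013). The first two equations define $S$ and $v$ as affine functions of $(t,\ell)\ge0$. The function $v$ is nonincreasing, so the upper voltage bounds are redundant. Where $v>0$, the map $\Phi$ is convex and nondecreasing.

We regard each line as an interval of length one, and a dot denotes differentiation **upward**. Along a line of impedance $z$,

$$
\dot S=z\ell,\qquad \dot v=2\langle z,S\rangle, \tag{3}
$$

and $\ell=|S|^2/v$ is constant. We may also give the interval another length, with $z$ denoting impedance per unit length.

**Definition.** A *price field* at a feasible point consists of a continuous complex function $\Lambda$ on the tree, a real function $M$ on each line, and numbers $\mu_k\ge0$, with the following properties.

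1. On each line, $a:=\langle z,\Lambda\rangle$ and $M$ are nonnegative, and
$$
\dot\Lambda=-zM-2aS/v,\qquad \dot M=2a\ell/v. \tag{4}
$$
2. The value of $M$ just above bus $k$ is $\mu_k$ plus the sum of its values just below $k$.
3. $\Lambda=0$ at the slack bus, and $\mu_k=0$ whenever $V_k>\underline V$.

The *price* is $\pi=\operatorname{Re}\Lambda$. The following lemma is proved in Appendix A.

**Lemma 1.** *Consider a feasible point on a feeder.*

*(a) The point is optimal if and only if it has a price field with $\pi_k\le1$ whenever $t_k>0$, and $\pi_k\ge1$ whenever $t_k<d_k$.*

*(b) If $\nabla_\ell\Phi$ has spectral radius one, there is a price field with $\mu=0$ and with $\pi_k>0$ at some bus where $t_k>0$.*

### 2.3 Other Notation

In Sections 3 and 4 we choose units with $\underline V=1$. Let $F$ be the total load served below a point of a line. A load draws current of magnitude $t_k/V_k\le t_k$, so

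$$
\ell\le F^2. \tag{5}
$$

A bus is *loaded* if $t_k>0$. Let $\mathcal T$ consist of the slack bus and the paths from it to the loaded buses. We use three facts repeatedly.

- By (4), downward increments of $\Lambda$ lie in $\mathcal K$. Hence $\pi\le1$ on $\mathcal T$ if this holds at the loaded buses.
- Outside $\mathcal T$ no current flows and $v$ is constant along each branch. On such a branch with $v>1$, we have $M=0$ and $\Lambda$ is constant.
- Consequently, if an optimal point sheds at a bus with $v>1$, then $\pi\ge1$ at a point of $\mathcal T$ with the same voltage.

## 3 Radial Feeders with Uniform Lines

Here all lines have the same mismatch $\psi$. By conjugation we may take $\psi\ge0$. Subsection 3.1 defines the threshold, Subsection 3.2 bounds the prices, and Subsection 3.3 proves the main result.

### 3.1 The Threshold and a Barrier

Put $c=\cos\psi$ and $s=\sin\psi$. We measure voltage through

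$$
y=\sqrt{v-s^2}\ge c,\qquad x=y-c,
$$

and define

$$
q(y)=y-\frac{s^2}{y},\qquad f(y)=q(y)+\frac{c(y^2+s^2)}{y^2}.
$$

Since $f'(y)=(yv-2cs^2)/y^3$, the function $f$ has a unique minimizer $y_*$ on $[c,\infty)$. For $\psi\le\pi/4$ it is $y_*=c$. Otherwise it is the real root of $y^3+s^2y=2cs^2$. Set

$$
b_*=f(y_*),\qquad Y=\frac{b_*+\sqrt{b_*^2+4s^2}}2,\qquad V^*(\psi)=\frac1{\sqrt{Y^2+s^2}}. \tag{6}
$$

Then $q(Y)=b_*\le f(c)=2c$, and $Y>y_*$ because $q$ is increasing and $q<f$. The condition $\underline V>V^*V_0$ says that $y<Y$ throughout the feeder.

For $\psi\le\pi/4$ we get $Y=1+c$ and $V^*=1/(2\cos(\psi/2))$. For larger $\psi$ we have $b_*<2c$, and $V^*$ exceeds this value.

| $\psi$ | $0^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $70^\circ$ | $80^\circ$ | $85^\circ$ |
|---|---|---|---|---|---|---|---|
| $V^*$ | 0.500 | 0.518 | 0.541 | 0.603 | 0.695 | 0.853 | 0.950 |

Parametrize the lines so that $z=e^{j\psi}$. Let $L$ be the integral of $\ell$ over everything below a point, so that $S=F+zL$. Put

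$$
A=cF+L,\qquad B=sF,\qquad \beta=1-\pi+ca.
$$

Equations (3) and (4) are equivalent to

$$
\begin{gathered}
\dot A=\dot L=\ell=\frac{A^2+B^2}v,\qquad \dot B=0,\qquad \dot v=2A,\\
\dot a=-M-\frac{2aA}v,\qquad \dot M=\frac{2a\ell}v,\qquad \dot\beta=\frac{2saB}v,
\end{gathered}
\tag{7}
$$

with $a=0$ and $\beta=1$ at the slack bus. From (5) we obtain

$$
0\le L\le xF,\qquad sA/y\le B\le sA/c. \tag{8}
$$

Where $a>0$, the ratio $\nu=vM/a$ satisfies

$$
\dot\nu=2\ell+(\nu^2+4A\nu)/v. \tag{9}
$$

For $b_*\le b\le2c$, let $D=s^2+by-y^2=y(b-q(y))$. Direct substitution shows that (7) has the following *model solution*, with $y$ as the length parameter:

$$
A=y,\quad B=s,\quad a=\frac Dv,\quad M=\frac{2y-b}v,\quad \beta=x+\frac{yD}v. \tag{10}
$$

It describes a single line running from $y=c$ up to the positive zero of $D$. On this line the ratio $\beta/a$ equals $P_b:=y+xv/D$, and

$$
cP_b-y^2=xy\,\frac{f(y)-b}{b-q(y)}. \tag{11}
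$$

Our barrier is

$$
P=\begin{cases}y^2/c,& c\le y\le y_*,\\ P_{b_*},& y_*\le y<Y.\end{cases}
$$

By (11) and the choice of $y_*$, it is a $C^1$ function of $v$, with $P\ge y^2/c\ge c$ and $P=c$ at $v=1$. Write $\Gamma=v\,dP/dv-P$. For every solution of (7),

$$
v\,(\beta-aP)^{\boldsymbol\cdot}=2a(sB-\Gamma A)+vPM. \tag{12}
$$

**Lemma 2.** *If $y_*\le y<Y$ and $y>c$, then $c\Gamma\ge s^2$ and $P-\Gamma\le2c$.*

*Proof.* By (11), $(cP-y^2)/v$ is the product of $xy/v$, $f-b_*$ and $1/(b_*-q)$. All three are nonnegative and nondecreasing in this range. The derivative of the product with respect to $v$ is $(c\Gamma-s^2)/v^2$, which proves the first inequality.

Put $e=P-c-2x$, so that $e\ge x^2/c$. On the model solution with $b=b_*$, we have $M/a=e/(xy)$, and the left side of (12) vanishes. Hence

$$
\Gamma=\frac{s^2}y+\frac{vPe}{2xy^2}\ge\frac{Pe}{2x}.
$$

It follows that

$$
P-\Gamma\le c+2x-\frac{e(c+e)}{2x}\le c+\frac{3x}2-\frac{x^3}{2c^2}\le2c.\qquad\square
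$$

### 3.2 A Maximum Principle for Prices

Assume that $\underline V>V^*V_0$. Given a price field and a constant $\lambda$, define

$$
g=\lambda-\pi-a(P-c)=\lambda-1+\beta-aP.
$$

The two pieces of the barrier need different arguments. The next lemma handles the lower piece, which is present only when $\psi>\pi/4$.

**Lemma 3.** *If $g\ge0$ on $\mathcal T$, then $\dot g\le yFg/(cx)$ on the lines of $\mathcal T$ wherever $c<y<y_*$.*

*Proof.* In this range $yv<2cs^2$. Since $v\ge s^2$ and $y\ge c$, this gives $y<2c$ and $y<s$. Thus $x<c<s$ and $2x<y<s$, so that $5x^2<c^2+s^2=1$.

From (7),

$$
c\dot g=y^2M-2s^2aL/v. \tag{13}
$$

Moreover, $a/v$ is nondecreasing downward, so integrating $\dot M$ gives $M\ge2aL/v$.

We claim that

$$
W:=cgF+axL-cxyM\ge0.
$$

Let $K=(v-2cy)/v^2=(x^2+s^2-c^2)/v^2>0$. Using (7), (13) and $\dot x=\dot y=A/y$, we find

$$
\dot W=(xF-L)\left[\Big(x+\frac{c(x+y)}y\Big)M+aKF-a\Big(xK+\frac1y-\frac{2x}v\Big)L\right].
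$$

The first term in the bracket is at least $2caL/v$, and $1/y-2c/v=Kv/y$. By (8), the bracket is therefore at least

$$
aK\Big(F-\Big(x+\frac vy\Big)L\Big)\ge\frac{aKF}{y}(c-3cx^2-2x^3)\ge\frac{aKFc}{y}(1-5x^2)\ge0.
$$

So $W$ is nondecreasing upward along each line.

Just above a bus with $v=1$, we have $W=cgF\ge0$. Just above a bus $k$ with $v>1$, the value of $W$ is $cgt_k$ plus the sum of its values on the lines of $\mathcal T$ just below $k$. Induction from the leaves proves the claim.

Substituting the resulting bound on $M$ into (13) gives

$$
c\dot g\le \frac{yFg}{x}+aL\Big(\frac yc-\frac{2s^2}v\Big)\le\frac{yFg}x.\qquad\square
$$

**Lemma 4.** *Suppose that $\underline V>V^*V_0$ and that a price field has $\pi\le1$ at all loaded buses. Then $\pi<1$ at every point of $\mathcal T$ with $v>1$.*

*Proof.* Take the least $\lambda\ge1$ for which $g\ge0$ on $\mathcal T$. It suffices to show that $g$ has no zero with $v>1$. Indeed, $g\ge\lambda-1$ where $v=1$, so minimality then forces $\lambda=1$, and $1-\pi\ge g>0$ where $v>1$.

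Suppose there is such a zero. Choose one, $\xi$, with no zero above it. If $a(\xi)=0$, then $a=0$ and $\beta=1$ along the path from the slack bus to $\xi$, giving $g(\xi)=\lambda$. So $a(\xi)>0$, and $\xi$ is not the slack bus. We obtain a contradiction by showing that $g\le0$ just above $\xi$.

If $y(\xi)<y_*$, this follows from Lemma 3 and Gronwall's inequality.

Now let $y(\xi)\ge y_*$. By (12),

$$
u:=v\dot g/a=2sB-2\Gamma A+P\nu.
$$

Since $g\ge0$, we have $u\le0$ at $\xi$ along every line of $\mathcal T$ that reaches $\xi$ from below. If $\xi$ is a bus $k$, the value of $u$ just above it is the sum of these values plus $2t_k(s^2-c\Gamma)$. By Lemma 2, $u$ therefore starts nonpositive on the segment above $\xi$, whether or not $\xi$ is a bus.

On this segment, (7) and (9) give

$$
v\dot u=P\nu^2+(6P+2\Gamma)A\nu+2(P-\Gamma)(A^2+B^2)-4v\frac{d\Gamma}{dv}A^2.
$$

Substitute $\nu=(u+2\Gamma A-2sB)/P$. The result has the form $v\dot u=Q(A,B)+\gamma u$, where $\gamma$ is continuous and $Q$ is a quadratic form whose coefficients depend only on $v$.

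The model solution with $b=b_*$ has $u\equiv0$, so $Q(y,s)=0$. Also,

$$
\frac{\partial Q}{\partial B}=\frac4P\Big[\big(2s^2+P(P-\Gamma)\big)B-3s(P+\Gamma)A\Big].
$$

Lemma 2 gives $2s^2+P(P-\Gamma)\le2c(P+\Gamma)$, so this derivative is nonpositive for $0\le B\le sA/c$. By (8), $Q(A,B)\le Q(A,sA/y)=0$.

Thus $v\dot u\le\gamma u$, and $u$ remains nonpositive. Hence $g\le0$ just above $\xi$. $\square$

### 3.3 Optimality of the Relay Point

Lemma 4 shows that optimal points are relay points. For the converse we need a comparison result. A *branch* consists of a lower segment of a line, possibly the whole line, together with everything below it. With its top voltage held fixed, a branch is a feeder whose source voltage is at most $V_0$.

**Lemma 5.** *Suppose that $\underline V>V^*V_0$. If two feasible points satisfy $t\ge\tilde t$, then $v\le\tilde v$ everywhere.*

*Proof.* We first show that the nonnegative matrix $J=\nabla_\ell\Phi$ has spectral radius less than one at every feasible point.

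The spectral radius cannot equal one on any branch. If it did, Lemma 1(b) would give a price field with $\mu=0$, which we could scale so that its largest price at a loaded bus is one. This remains a price field if the limit is lowered to a value between $V^*V_0$ and $\underline V$. All voltages are then strictly above the limit, contradicting Lemma 4.

We now use induction from the leaves. Shorten the top line of a branch continuously from above, keeping the state below unchanged. At length zero, the column of $J$ belonging to this line vanishes. The complementary principal submatrix is block diagonal, with the matrices of the child branches as blocks. The spectral radius is thus less than one at length zero. Since it never equals one, it is less than one at full length.

Finally, evaluate $J$ at $(\tilde t,\tilde\ell)$. Convexity and monotonicity of $\Phi$ give $\ell-\tilde\ell\ge J(\ell-\tilde\ell)$. Since $(I-J)^{-1}\ge0$, we obtain $\ell\ge\tilde\ell$, and then $v\le\tilde v$ by (2) and (3). $\square$

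**Theorem 6.** *Let $0\le\psi<\pi/2$, and define $V^*(\psi)$ by (6).*

*(a) If $\underline V/V_0>V^*(\psi)$, then every feeder with uniform mismatch $\pm\psi$ has exactly one relay point, whatever the demands. This point is the unique optimal point of (1).*

*(b) The threshold cannot be lowered. For ratios $\underline V/V_0<V^*(\psi)$ arbitrarily close to $V^*(\psi)$, there are such feeders with an optimal point that is not a relay point.*

*Proof of (a).* An optimal point exists. By Lemmas 1 and 4 and Subsection 2.3, every optimal point is a relay point. It remains to show that two relay points $(t,v)$ and $(\tilde t,\tilde v)$ coincide.

Since $v-\tilde v$ is quadratic on each line, the set $\{v\ne\tilde v\}$ has finitely many components. Each component starts at a point where $v=\tilde v$ and lies in a branch hanging from that point. If there are components, choose one whose branch is minimal under inclusion. This branch contains no other component. After exchanging the two points if necessary, $v\ge\tilde v$ on the branch, with strict inequality somewhere.

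We claim that $t_k\ge\tilde t_k$ at each bus of the branch below its top. If $v_k>1$, then $t_k=d_k$. If $v_k=1$, then $\tilde v_k=1$, and no current flows below $k$ in either state. The upward derivatives of $v$ and $\tilde v$ at $k$ are then $2ct_k$ and $2c\tilde t_k$, and the claim follows from $v\ge\tilde v$.

Lemma 5, applied to the branch, now gives $v\le\tilde v$, a contradiction. So $v\equiv\tilde v$, and the argument of the previous paragraph gives $t=\tilde t$.

*Proof of (b).* First let $\psi\le\pi/4$. The model solution with $b=2c$ has source voltage $1/V^*$, with $a=0$ and $\beta=1$ there. At its lower end $v=1$, $M=0$ and $\pi=1$. Give this end a demand greater than its load. By Lemma 1, the state is optimal for every voltage limit below one, and it sheds above the limit.

Now let $\psi>\pi/4$, and take the model solution with $b$ slightly larger than $b_*$. Its lower end is at the limit, with $\mu=2c-b>0$. Let $\xi$ be the point where $y=y_*$, and put $p_*=P_b(y_*)$. By the definition of $P_b$ and (11),

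$$
p_*>c,\qquad cp_*+s^2<v(\xi).
$$

We build a lateral to attach at $\xi$. Start from a leaf with $v=F=a=1$, $L=M=0$ and $\beta=c$, and integrate (7) upward. Whenever $(\nu+L)/F$ reaches a small number $\varepsilon$, insert a bus whose load doubles $F$.

By (7) and (9), the derivatives of $(\nu+L)/F$ and $\log a$ with respect to $v$ are bounded between these buses. So finitely many buses suffice to reach $v(\xi)$, and $a$ stays positive. The ratio $p=\beta/a$ increases upward, and as long as $p\le p_*$,

$$
\frac d{dv}\,\frac{cp+s^2}v=\frac{cp\nu-2s^2L}{2Av^2}=O(\varepsilon).
$$

Thus $cp+s^2=v+O(\varepsilon)$. For small $\varepsilon$, the ratio $p$ reaches $p_*$ at some $v_1<v(\xi)$, and we end the lateral there.

System (7) is preserved by each of the following three scalings, which we apply to the lateral.

1. Multiply $(v,F,L)$ by $v(\xi)/v_1>1$.
2. Multiply $(a,\beta,M)$ by the constant that makes $a$ and $\beta$ at the top match their values at $\xi$.
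3. Multiply $(F,L,M)$ by a small $\sigma>0$, and divide all lengths by $\sigma$.

Attach the lateral at $\xi$, add the values of $F$, $L$ and $M$, and continue (7) upward. For $\sigma=0$, the function $a$ has a simple zero at the top of the model line. It therefore has a nearby first zero for small $\sigma$. Place the slack bus there, and scale $(a,\beta,M)$ on the whole tree so that $\beta=1$ at that bus.

We now have a price field with $\pi=1-\beta+ca=1$ at both leaves, and hence $\pi\le1$ everywhere. Choose $d_k>t_k$ at the leaves and $d_k=t_k$ elsewhere. The state is optimal by Lemma 1, but the leaf of the lateral sheds at $v=v(\xi)/v_1>1$.

Taking $b$ close to $b_*$ and then $\sigma$ small makes $\underline V/V_0$ approach $V^*$ from below. $\square$

**Corollary 7.** *Under the hypothesis of Theorem 6(a), the solution is never underdetermined in the sense of Kim and Wright (2016). It is fully determined whenever the gradients of the active constraints are linearly independent.*

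*Proof.* Let their formulation have $n$ variables, $m$ equations and set of active bounds $\mathcal A^*$, omitting $\rho_k$ when $d_k=0$. Then $n-m$ is the number of buses with $d_k>0$. Each of these has $\rho_k=0$ or $V_k=\underline V$, so $m+|\mathcal A^*|\ge n$. Linear independence forces equality. $\square$

This supplies the counting hypothesis of their quadratic convergence theorem. Linear independence remains an assumption, and it fails if some demand is shed entirely.

## 4 Radial Feeders with Mixed Lines

We now let $\tan\psi$ vary from line to line in an interval $[\tau_-,\tau_+]$, with $\tau_-<\tau_+$ and $1+\tau_-\tau_+\ge0$. Put

$$
\Delta=\tau_+-\tau_-,\qquad T=\max\{|\tau_-|,|\tau_+|\},\qquad \kappa=1+T^2.
$$

We measure height above the limit by $h=(v-1)/2$, which is at least $V-1$. Let $\delta$ be the height of the slack bus. Define $E(\delta)$ as the supremum of $h_k$ over all such feeders, all demands, all optimal points, and all buses $k$ that shed. If every optimal point were a relay point, $E(\delta)$ would be zero.

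**Theorem 8.** *For $\delta<1/(5\kappa)$,*

$$
E(\delta)\le\delta\exp\Big(-\frac{1/\delta-5\kappa}{2T\Delta}\Big). \tag{14}
$$

*Moreover, $E(\delta)>0$ for all sufficiently small $\delta$, and*

$$
\lim_{\delta\to0}\ \delta\log\frac1{E(\delta)}=\frac1{2T\Delta}.
$$

For example, let $\underline V=0.95V_0$, with mismatches between $0^\circ$ and $36^\circ$. Then every bus that sheds is within $5\times10^{-6}V_0$ of the limit, on a feeder of any size.

*Proof.* Parametrize the lines so that $z=1+j\tan\psi$. Take an optimal point with its price field, and put $G=1-\pi$. On $\mathcal T$ we have $0\le\pi\le1$, $|\operatorname{Im}\Lambda|\le T$ and $0\le a\le\kappa$.

Let $L$ again be the integral of $\ell$ below a point. Then $\operatorname{Re}S=F+L$ and $F\le\dot h\le F+\kappa L$. By (5), $hF-L$ is nondecreasing upward along lines, so induction from the leaves gives $L\le hF$. Therefore

$$
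F\le\dot h\le F(1+\kappa h),\qquad M+\frac{2aF}{1+2h}\le\dot G\le M+2aF. \tag{15}
$$

*Upper bound.* On the lines of $\mathcal T$, define $R$ by letting $RF$ be the sum of the multipliers $\mu_k$ below the point. Then $RF\le M\le RF+2\kappa hF$, and (15) gives

$$
\frac{R+2a}{(1+2h)(1+\kappa h)}\le\frac{dG}{dh}\le R+2a+2\kappa h. \tag{16}
$$

Consider a point with $R>0$ and $h>0$. From there we can descend in $\mathcal T$ to height zero without decreasing $R$. Indeed, at a bus of positive height, all the multipliers below lie in loaded child branches, whose loads sum to at most $F$.

Along this descent, $a$ is at least its initial value minus $T\Delta$. This holds because increments of $\Lambda$ lie in $\mathcal K$, while $z$ changes by at most $\Delta$ in the imaginary direction. At the end of the descent $G\ge0$. By convexity of the integrand,

$$
\int_0^h\frac{d\eta}{(1+2\eta)(1+\kappa\eta)}\ge\frac h{(1+h)(1+\kappa h/2)}\ge\frac h{1+2\kappa h}.
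$$

Put $H=G/h$. Integrating the lower bound in (16) along the descent shows that, at the initial point,

$$
R+2a\le(1+2\kappa h)H+2T\Delta.
$$

If $R=0$, this inequality still holds whenever $H\ge2\kappa$. Combining it with the upper bound in (16), we find that wherever $H\ge2\kappa$,

$$
\frac{dH}{dh}\le2\kappa(H+1)+\frac{2T\Delta}h,
\qquad\text{so}\qquad
\frac d{dh}\big[(H+1)e^{-2\kappa h}\big]\le\frac{2T\Delta}h.
$$

Suppose a bus of height $h_k>0$ sheds. Then $H\le0$ at a point of $\mathcal T$ of that height, whereas $H=1/\delta$ at the slack bus. Descending toward that point, let $h'\ge h_k$ be the first height at which $H=2\kappa$. Then

$$
2T\Delta\log\frac\delta{h'}\ge\Big(\frac1\delta+1\Big)(1-2\kappa\delta)-(2\kappa+1)\ge\frac1\delta-5\kappa.
$$

This proves (14).

*Lower bound.* By conjugation, assume $T=\tau_+$. Fix $\theta\in(0,1)$ and put

$$
N=\Big\lceil\frac1{2\theta(1-\theta)T\Delta\delta}\Big\rceil,\qquad \varepsilon=\delta^2\theta^N.
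$$

Implied constants below depend only on $\theta$ and $\tau_\pm$.

We use a comb with spine buses $0,1,\dots,N$. The spine line from $i-1$ to $i$ has $\tan\psi=\tau_+$ and length $r_i=(1-\theta)\varepsilon^{-i}$. From each bus $i\ge1$, a lateral with $\tan\psi=\tau_-$ and length $r_i'=\theta\varepsilon^{-i}$ leads to a leaf.

Only the leaves have demand. By (15), the load $F_i$ at leaf $i$ is at most $\delta/r_i'$. We choose larger demands, so that every leaf sheds.

Suppose that at an optimal point all leaves have height at most $\varepsilon$. Since $r_i\sum_{k>i}F_k=O(\varepsilon)$, (15) gives

$$
r_i'F_i=h_i+O(h_i^2+\varepsilon),\qquad h_{i-1}-h_i=r_iF_i+O(h_{i-1}^2+\varepsilon).
$$

Hence $h_i=\theta h_{i-1}+O(h_{i-1}^2+\varepsilon)$. As long as the ratios $h_i/(\delta\theta^i)$ stay below two, their increments are $O(\delta\theta^i+\delta\theta^{N-i})$, and these sum to $O(\delta)$. So for small $\delta$, both $h_i$ and $r_i'F_i$ equal $\delta\theta^i(1+O(\delta))$. In particular, every leaf is partly served and has $G=0$.

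Let $M_i'$ be the value of $M$ at the top of lateral $i$. Let $a_i'$ be the value of $a$ at its leaf, and $a_i$ the value at the top of spine line $i$. Integrating (15) on these two lines gives

$$
G_i\le r_i'(M_i'+2a_i'F_i),\qquad
G_{i-1}-G_i\ge r_i\Big(M_i'+\frac{2a_iF_i}{1+2\delta}\Big).
$$

Eliminating $M_i'$, we obtain

$$
\frac{G_{i-1}}{\theta^{i-1}}-\frac{G_i}{\theta^i}\ge2(1-\theta)\delta\,\big(a_i-a_i'+O(\delta)\big). \tag{17}
$$

Since $G_0=1$, $0\le a\le\kappa$ and $N\delta=O(1)$, it follows that $G_i=O(\theta^i)$.

On the spine, the terms in $M$ cancel from the derivative of $\Lambda-(1+jT)\pi$, which is therefore $O(\dot h)$. Hence $\Lambda_i=1+jT+O(\delta+\theta^i)$. Along lateral $i$, the increment of $\Lambda$ lies in $\mathcal K$ and has real part $G_i$, so it is $O(\theta^i)$. Consequently

$$
a_i-a_i'=(1+T^2)-(1+T\tau_-)+O(\delta+\theta^i)=T\Delta+O(\delta+\theta^i).
$$

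Summing (17) and using $G_N\ge0$ gives

$$
1\ge2(1-\theta)\delta NT\Delta-O(\delta)\ge1/\theta-O(\delta),
$$

which is false for small $\delta$. Thus $E(\delta)>\delta^2\theta^N$, and

$$
\limsup_{\delta\to0}\ \delta\log\frac1{E(\delta)}\le\frac{\log(1/\theta)}{2\theta(1-\theta)T\Delta}.
$$

Letting $\theta\to1$ and using (14) completes the proof. $\square$

## 5 Meshed Networks

We finally allow cycles, keeping the mismatch uniform. The case $\psi=0$ includes resistive networks with real loads and inductive networks with reactive loads.

**Theorem 9.**

*(a) If $\psi=0$ and $\underline V\ge V_0/2$, then every network has exactly one relay point, and it is the unique optimal point of (1).*

*(b) If $0<|\psi|<\pi/2$, then for every $\underline V<V_0$ there is a five-bus ring with no relay point.*

The constant $1/2$ is sharp by Theorem 6(b).

*Proof of (a).* Take $V_0=1$. Let $\mathbf Y$ be the Laplacian with conductances $1/z$, with the row and column of the slack bus removed. Treating its irreducible blocks separately, we may assume that $\mathbf Y^{-1}>0$ and $d\ne0$.

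The voltage phasors $U$ satisfy $(\mathbf Y+\operatorname{diag}(t_k/V_k^2))U=\mathbf Y\mathbf 1\ge0$. The matrix on the left is a nonsingular M-matrix, so $U$ is real and nonnegative. With $w=\mathbf 1-V$ and $\bar w=1-\underline V\le1/2$, the feasible set is therefore described by

$$
0\le w_k\le\bar w,\qquad 0\le t_k=(1-w_k)(\mathbf Yw)_k\le d_k.
$$

By Brouwer's theorem, the map

$$
w_k\mapsto\min\Big\{\bar w,\ \frac1{\mathbf Y_{kk}}\Big(\frac{d_k}{1-w_k}-\sum_{i\ne k}\mathbf Y_{ki}w_i\Big)\Big\}
$$

has a fixed point $w^\circ$ in the box $0\le w\le\bar w\mathbf 1$. It is a relay point, because $(\mathbf Yw^\circ)_k\ge0$ holds automatically where $w_k^\circ=\bar w$. Since $d\ne0$, its load vector $t^\circ$ is nonzero, so $w^\circ>0$.

We claim that every feasible $w$ satisfies $w\le w^\circ$. Otherwise let $\lambda=\max_kw_k/w_k^\circ>1$ and $u=\lambda w^\circ-w\ge0$. At a zero $k$ of $u$ we have $w_k^\circ<w_k\le\bar w\le1/2$, so $t_k^\circ=d_k$ and

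$$
0\ge(\mathbf Yu)_k\ge d_kw_k\Big(\frac1{w_k^\circ(1-w_k^\circ)}-\frac1{w_k(1-w_k)}\Big).
$$

The last factor is positive. So $d_k=0$, and $u$ vanishes at the neighbors of $k$. Irreducibility then gives $d=0$, a contradiction.

With $e=w^\circ-w\ge0$, expansion gives

$$
\sum_k(t_k^\circ-t_k)=(1-2\bar w)\mathbf 1^T\mathbf Ye+2\sum_k(\bar w-w_k^\circ)(\mathbf Ye)_k+e^T\mathbf Ye.
$$

The first term is nonnegative. So is the second, because $w_k^\circ<\bar w$ implies $(\mathbf Ye)_k=d_k/(1-w_k^\circ)-t_k/(1-w_k)\ge0$. The third is positive unless $e=0$. Hence $w^\circ$ is the unique optimal point. The argument applies to any relay point, so there is only one.

*Proof of (b).* Join buses $0,1,2,3,4$ in a cycle by lines with $z=e^{j\psi}$. Take $d_2=0$ and $0<d_4<\underline V(V_0-\underline V)$. Take $d_1$ and $d_3$ too large to be served within the voltage bounds.

At a relay point, $|U_1|=|U_3|=\underline V$. Since $U_2=(U_1+U_3)/2$ has magnitude at least $\underline V$, these three phasors equal a common value $U$. With $D_k=t_k/V_k^2$, the two sides of the ring give

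$$
1+zD_1=\frac{U_0}U=1+z(2D_3+D_4)+z^2D_3D_4.
$$

As $z$ is not real, $D_3D_4=0$. If $D_3>0$, then $V_4=|1+zD_3|\,\underline V>\underline V$, so bus 4 is fully served and $D_4>0$. Hence $D_3=0$ and $V_4=\underline V$. But then $V_0\le\underline V+d_4/\underline V<V_0$, a contradiction. $\square$

## 6 Conclusions

On uniform radial feeders above the threshold (6), a rule that each bus can check for itself characterizes the global solution of the AC load-shedding problem. For these networks, the shape of the active set that benefits sequential linear programming follows from the power flow equations. Mixing line types breaks the rule only within an exponentially thin voltage layer, while a single cycle can make the rule impossible to satisfy.

Our results concern rest points and do not address the dynamics of relays. They also exclude additional generators, shunts and unequal power factors, so they do not cover the transmission test systems used by Kim and Wright. Whether a weaker form of locality holds there remains open.

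## Appendix A: Proof of Lemma 1

Replace $\ell=\Phi(t,\ell)$ in (2) by $\ell\ge\Phi(t,\ell)$, and drop the redundant upper voltage bounds. The resulting program is convex. It satisfies Slater's condition at $t=0$, $\ell=\varepsilon\mathbf 1$ for small $\varepsilon>0$.

If $(t,\ell)$ is feasible for this program, then $\Phi(t,\cdot)$ maps the box $[0,\ell]$ into itself. A fixed point in the box is feasible for (1), with the same loads. So the two programs have the same value, and a feasible point of (1) is optimal exactly when it satisfies the KKT conditions of the convex program.

The Lagrangian is

$$
\sum_k\Big[t_k+\alpha_k(\ell_k-\Phi_k)+\tfrac12\mu_k(v_k-\underline V^2)\Big].
$$

At a feasible point of (1), define $\Lambda_0=0$ and

$$
M_k=\sum_{i\succeq k}\Big(\mu_i+\frac{2\alpha_i\ell_i}{v_i}\Big),\qquad
\Lambda_k=\Lambda_{k^-}+z_kM_k+\frac{2\alpha_kS_k}{v_k}. \tag{18}
$$

The derivative of the Lagrangian with respect to $t_k$ is $1-\operatorname{Re}\Lambda_k$. Stationarity with respect to $\ell_k$ reads

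$$
\alpha_k=\langle z_k,\Lambda_{k^-}\rangle+\tfrac12|z_k|^2M_k. \tag{19}
$$

To relate these equations to (4), solve (4) downward on line $k$ from $(\Lambda_{k^-},M_k)$. Differentiation shows that $\langle\Lambda,\delta S\rangle+M\,\delta v/2$ is constant for every solution $(\delta S,\delta v)$ of the linearization of (3). In terms of the variations at the lower end, its value at the upper end is

$$
\langle\Lambda_{k^-},\delta S+z_k\delta\ell\rangle+\tfrac12M_k\big(\delta v+2\langle z_k,\delta S\rangle+|z_k|^2\delta\ell\big),
$$

where $\delta\ell=(2\langle S_k,\delta S\rangle-\ell_k\delta v)/v_k$. With $\alpha_k$ given by (19), comparison of coefficients shows that the solution reaches the lower end with values $\Lambda_k$ and $M_k-2\alpha_k\ell_k/v_k$. Thus (18)–(19) are equivalent to (4) together with the matching conditions at the buses.

It remains to match the sign conditions. If $a,M\ge0$, then $\alpha\ge0$ by (19). Conversely, let $\alpha,\mu\ge0$. By (18), $M\ge0$ at both ends of each line, and $\Lambda_k\in\mathcal K$ at each bus. Equations (3) and (4) give

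$$
(vM)^{\boldsymbol{\cdot\cdot}}=0,\qquad (va)^{\boldsymbol\cdot}=-|z|^2vM.
$$

The first identity shows that $M\ge0$ along the line. The second then shows that $a\ge0$, since this holds at the upper end. The remaining KKT conditions are the stated conditions on $\pi_k$ and $\mu_k$. This proves (a).

For (b), the Perron–Frobenius theorem gives a nonzero $\alpha\ge0$ with $\alpha^T\nabla_\ell\Phi=\alpha^T$. This is stationarity in $\ell$ with $\mu=0$, so it defines a price field. Row $k$ of $\nabla_\ell\Phi$ vanishes when $S_k=0$, so some $k$ has $\alpha_k>0$ and $S_k\ne0$. Then $\pi_k>0$ by (18). There is a loaded bus at or below $k$, and its price is at least $\pi_k$. $\square$
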